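# On the Number of Curvilinear Searches Needed to Descend the Quadratic Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman, Liu and Yuan proposed a curvilinear search to cure the zigzagging of line search methods on the quadratic penalty function with small parameter $\mu$. We ask how much zigzagging a curved search can remove. For a smooth problem with $n$ variables, $m$ regular equality constraints and a coercive penalty function, we count the monotone polynomial arcs of degree $d$ needed to obtain a fixed decrease from a feasible point, when no stationary value intervenes. Under a rank condition, which is generic if $n\ge 2m+2$, there are real arcs of degree $d$ that follow the constraints to order $2d$, and $O(\mu^{-1/(4d-1)})$ arcs suffice. This bound is sharp for quadratic constraints with a compact feasible set. If $n<2m$ and $d$ is large, it fails for almost all polynomial constraints of high degree. On products of at least three spheres, with $d\ge2$, we find the exact asymptotic constant. For suitable problems on ellipsoids, the Coleman–Liu–Yuan method needs at least order $\mu^{-1/5}$ iterations, whatever its quasi-Newton matrices, although order $\mu^{-1/7}$ parabolas suffice.

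**Keywords:** equality constraints, quadratic penalty function, curvilinear search, zigzagging, lower bounds, order of contact

## 1. Introduction

One of the oldest tools for the problem

$$\text{minimize } \{f(x): c(x)=0\},\qquad f:\mathbb R^n\to\mathbb R,\quad c:\mathbb R^n\to\mathbb R^m\quad(m<n), \tag{1.1}$$

is the quadratic penalty function

$$p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2 .$$

When $\mu$ is small its graph is a narrow curved valley, and a straight line search takes many short steps to get around the bends. Coleman, Liu and Yuan [7] respond by bending the search path. With $A=A(x)=[\nabla c_1(x)\cdots\nabla c_m(x)]$ and $A^Tz=0$, they search along $\alpha\mapsto u(\alpha z)$, where

$$u(z)=x+z+A(A^TA)^{-1}[c(x)-c(x+z)]. \tag{1.2}$$

They prove that $c(u(z))=c(x)+O(\|z\|^3)$, and they argue that this cures the zigzagging. The argument is qualitative, and it suggests a question. *How much of the zigzagging does (1.2) remove, and how much could the best curved search remove?*

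Fix a feasible point $x^{(0)}$ and a level $\ell<f(x^{(0)})$. A *descent arc of degree $d$* is a polynomial map $\gamma:[0,1]\to\mathbb R^n$, of degree at most $d$, along which $p_\mu$ is nonincreasing. Let $N_d(\mu)$ be the least number of such arcs, joined end to end, that lead from $x^{(0)}$ to a point with $p_\mu\le\ell$. This number is a lower bound for every method that searches along polynomial paths of degree $d$ and stops at or before the first local minimizer on each.

Suppose that the penalty function is coercive, the constraints are regular, and no stationary value lies in $[\ell,f(x^{(0)})]$ (Assumption 2.1). Taylor polynomials of feasible curves then give $N_d(\mu)=O(\mu^{-1/(2d+1)})$. We prove the following.

- Under a rank condition, which is generic for $n\ge2m+2$, one has $N_d(\mu)=O(\mu^{-1/(4d-1)})$ for every $d$. Thus degree $d$ achieves the Taylor bound for degree $2d-1$.
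- This exponent cannot be improved when the constraints are quadratic and the feasible set is compact. It cannot be attained, for almost all polynomial constraints of high degree, when $n<2m$ and $d>n/(2m-n)$.
- There are problems on ellipsoids for which the best straight searches need order $\mu^{-1/3}$ steps, the method of [7] needs at least order $\mu^{-1/5}$, and the best parabolas need order $\mu^{-1/7}$.
- On a product of $m\ge3$ spheres, with $d\ge2$, the quantity $\mu N_d(\mu)^{4d-1}$ has a limit as $\mu\to0$, given by an explicit variational formula.

### 1.1. Related and supporting work

Parabolic searches for constrained problems go back at least to Mayne and Polak [13]. For narrow valleys in least-squares problems, Transtrum and Sethna [16] use a second-order correction, and Brooks [4] uses Taylor corrections of higher order. Brooks observes power laws for the iteration count and gives a heuristic model, which does not match them closely. Goyens and Grapiglia [8] give upper bounds on the evaluation complexity of quadratic penalty methods. For a fixed stationarity tolerance, and up to logarithms, these grow like $\mu^{-1}$ with first-order inner solvers and like $\mu^{-1/2}$ with second-order ones. The idea of counting the pieces of a best path, independently of any algorithm, appears in the study of interior point methods [1]. We know of no earlier lower bound for curved searches on $p_\mu$.

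It is known in geometric design that a good parametrization raises the order of a polynomial approximation [3]. Rababah [14] obtains order $d+1+\lfloor(d+1)/(2n-1)\rfloor$ for curves in $\mathbb R^n$. For plane curves, order $2d$ is conjectured [9, 14]. Real solutions are known, under nondegeneracy or genericity assumptions, for $d\le5$ [10], for circle-like curves [11], and for squarefree $d$ [5]. Brysiewicz [5] also counts the complex polynomial curves that osculate a generic hypersurface. Theorem 2.1 below gives real regular curves of order $2d$ for every $d$ and in any codimension $m<n/2$, under a condition on second derivatives alone. It does not cover plane curves.

Section 5 uses three classical tools: Chebyshev's monotone polynomials of least deviation [6], an inequality of Bernstein (see [15]), and the factorization of $1+s^{2d}$, which is used to approximate circles in [11, 12].

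### 1.2. Organization

Section 2 constructs the arcs and proves the upper bound. Lower bounds follow in Section 3, and the method of [7] is analyzed in Section 4. Section 5 determines the asymptotic constant, and Section 6 discusses what remains open.

## 2. Algorithm

Throughout, $f$ and $c$ are $C^\infty$. Put $\Delta=f(x^{(0)})-\ell$ and

$$\mathcal M=\{c=0\},\qquad \mathcal M_0=\{x\in\mathcal M: f(x)\le f(x^{(0)})\},\qquad \mathcal S=\{x\in\mathcal M_0:f(x)\ge\ell\}.$$

The following assumption is in force whenever arcs or iterations are counted.

**Assumption 2.1.**

1. For some $\mu_0>0$, $p_{\mu_0}(x)\to\infty$ as $\|x\|\to\infty$.
2. The matrix $A(x)$ has full column rank on $\mathcal M_0$.
3. The set $\mathcal S$ contains no stationary point of (1.1).

For $\mu\le\mu_0$ the sets $\Omega_\mu=\{p_\mu\le f(x^{(0)})\}$ are compact. They decrease to $\mathcal M_0$ as $\mu\to0$, and

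$$\|c(x)\|\le C\mu^{1/2}\qquad(x\in\Omega_\mu). \tag{2.3}$$

The letters $C$ and $\kappa$ denote positive constants that may depend on the problem and on $d$, but not on $\mu$. All estimates are for sufficiently small $\mu$. We write $[s^j]$ for the $j$th Taylor coefficient at $s=0$.

### 2.1. The descent curve

Fix a tangent vector $w$, and consider the *silhouette* of $\mathcal M$ seen from the direction $w$:

$$\Sigma_w=\{x: c(x)=0,\ A(x)^Tw=0\}.$$

If a curve lies in $\Sigma_w$, then adding any multiple of $s^dw$ to it changes $c$ only by $O(s^{2d})$. When the multiple is large, a slight departure from the silhouette has a large effect on the coefficients of orders $d$ to $2d-1$. We use this effect to cancel the error made in truncating the curve to a polynomial.

**Theorem 2.1.** *Let $x\in\mathcal M$ and $A(x)^Tw=0$. Suppose that the $2m$ vectors $\nabla c_i(x)$, $\nabla^2c_i(x)w$ are linearly independent, and let $v\ne0$ be orthogonal to all of them. Let $d\ge1$ and $\eta>0$. Then for all $y\in\mathcal M$ near $x$ there is a real polynomial curve $g_y$ of degree at most $d$, depending smoothly on $y$, such that*

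$$g_y(0)=y,\qquad \|g_y'(0)-v\|<\eta,\qquad c(g_y(s))=O(s^{2d}).$$

**Proof:** For $d=1$, project $v$ onto the tangent space at $y$. For $d\ge2$ we seek

$$g_y(s)=b(s)+\varepsilon^{-1}s^dz,\qquad b(s)=y+b_1s+\dots+b_{d-1}s^{d-1}.$$

For fixed $\varepsilon\ne0$, Taylor's theorem gives

$$c(g_y(s))=c(b(s))+\varepsilon^{-1}s^dA(b(s))^Tz+O(s^{2d}).$$

It therefore suffices to solve

$$[s^j]\,c(b(s))=0\qquad(1\le j\le d-1), \tag{2.4}$$

$$[s^j]\,A(b(s))^Tz+\varepsilon\,[s^{d+j}]\,c(b(s))=0\qquad(0\le j\le d-1). \tag{2.5}$$

These equations are smooth in all variables, including at $\varepsilon=0$.

By the independence hypothesis, $\Sigma_w$ is a manifold near $x$, and $v$ is tangent to it. Choose a smooth curve in $\Sigma_w$ through $x$ with velocity $v$, and let $b$ be its Taylor polynomial of degree $d-1$. This $b$, with $z=w$, solves (2.4) and (2.5) for $(y,\varepsilon)=(x,0)$.

At this solution the Jacobian with respect to $(z,b_1,\dots,b_{d-1})$ is block triangular. Indeed, the equation with $j=0$ involves only $z$, and its block is $A(x)^T$. The two equations with index $j\ge1$ involve only $z,b_1,\dots,b_j$. Their block with respect to $b_j$ has the rows $\nabla c_i(x)^T$ and $(\nabla^2c_i(x)w)^T$.

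All diagonal blocks have full row rank, so the Jacobian is onto. The implicit function theorem gives solutions depending smoothly on $(y,\varepsilon)$ near $(x,0)$. Fix a small $\varepsilon\neq0$. Then $g_y'(0)=b_1$ is close to $v$. □

For $d=2$ the mechanism is easy to see. A parabola $y+sv+s^2a$ with $A^Tv=0$ has order four exactly when

$$A^Ta=-\tfrac12c''(v,v),\qquad c''(v,a)=-\tfrac16c'''(v,v,v).$$

The second-order term of (1.2) is the least-norm solution of the first equation. It leaves unused the tangential part of $a$, which is available for the second.

### 2.2. The rank condition

We say that the *rank condition* holds at $x\in\mathcal M$ if there is a $w$ with $A(x)^Tw=0$ such that

$$\nabla f,\ \ \nabla c_1,\dots,\nabla c_m,\ \ \nabla^2c_1\,w,\dots,\nabla^2c_m\,w\quad\text{are linearly independent at }x. \tag{2.6}$$

In each of the following cases it holds at every nonstationary feasible point, for every $f$.

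- *Ellipsoids with $n\ge3$.* The reduced Hessian of $c$ is nonsingular. Hence the tangential part of $\nabla^2c\,w$ can be made independent of that of $\nabla f$.
- *Products of spheres $\|x_i\|^2=1$, with $x_i\in\mathbb R^{n_i}$ and $n_i\ge3$.* Take each block $w_i$ nonzero and orthogonal to $x_i$ and $\nabla_{x_i}f$.
- *The constraints $X^TX=I$, with $X\in\mathbb R^{r\times p}$ and $r>2p$.* Take $w$ of rank $p$ with $X^Tw=0$. If $(I-XX^T)\nabla f\ne0$, choose $w$ so that its range does not contain the range of this matrix. Then $\nabla f\ne XS+wS'$ for all symmetric $S,S'$.

The condition is also generic when there are few constraints.

**Lemma 2.1.** *Let $n\ge2m+2$. For almost every polynomial map $Q:\mathbb R^n\to\mathbb R^m$ of degree at most two, the problem with constraints $c+Q$ satisfies the rank condition at every feasible point where $\nabla f$ and the constraint gradients are independent.*

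**Proof:** Put $k=n-m$. At such a point choose a basis $z_0,\dots,z_{k-1}$ of the null space of $A^T$ whose first $k-1$ members are orthogonal to $\nabla f$. Locally this basis can be taken smooth in $(x,A)$. Let $H_1,\dots,H_m$ be the reduced constraint Hessians in this basis.

The rank condition fails exactly when, for every $\xi$, the first $k-1$ rows of $[H_1\xi\cdots H_m\xi]$ have rank less than $m$. This is a system of homogeneous polynomial equations for the symmetric matrices $H_i$. Let $F$ be the cone of its complex solutions.

Consider the linear space of tuples

$$(H_i)_{ab}=\eta_{a+b+i}\quad(0\le a,b\le k-1),\qquad \eta_p=0\ \text{ unless } m\le p\le2k-2 .$$

It has dimension $2k-m-1$. Given a nonzero member, let $p$ be the least index with $\eta_p\ne0$. Let $\xi$ be the coordinate vector with index $b=\max\{0,p-k+1\}$. The row indices $a=p-b-j$, $j=1,\dots,m$, lie in $[0,k-2]$. These rows form the matrix $(\eta_{p+i-j})$, which is triangular and nonsingular. Hence the space meets $F$ only at zero, and $F$ has codimension at least $2k-m-1>k$.

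The map sending $(x,Q)$ to $x$ and the value, gradients and Hessians of $c+Q$ at $x$ is a diffeomorphism. The pairs $(x,Q)$ violating the claim thus lie in countably many submanifolds of codimension greater than $m+k=n$. Their projection to the space of $Q$ has measure zero. □

### 2.3. The algorithm

Suppose that the rank condition holds on $\mathcal S$. At $x\in\mathcal S$, let $v$ be the projection of $-\nabla f$ onto the orthogonal complement of the other $2m$ vectors in (2.6). Then $\nabla f^Tv<0$. By Theorem 2.1 and compactness, there are $\kappa_0>0$ and curves $g_y$, $y\in\mathcal S$, of degree at most $d$ and with uniformly bounded coefficients, such that

$$g_y(0)=y,\qquad \nabla f(y)^Tg_y'(0)\le-\kappa_0,\qquad c(g_y(s))=O(s^{2d}). \tag{2.7}$$

> Choose a small $\kappa_1>0$. Set $h\leftarrow\kappa_1\mu^{1/(4d-1)}$ and $y\leftarrow x^{(0)}$.
>
> **while** $f(y)>\ell$
>
> &emsp; Take $g_y$ as in (2.7), and let $y_+$ be a feasible point nearest to $g_y(h)$;
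>
> &emsp; Follow $\gamma(s)=g_y(s)+(s/h)\,[y_+-g_y(h)]$ for $0\le s\le h$;
>
> &emsp; $y\leftarrow y_+$;
>
> **end**

*Figure 1.* Algorithm 1.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let the rank condition hold on $\mathcal S$. Then $N_d(\mu)\le C\mu^{-1/(4d-1)}$ for every $d\ge1$.*

**Proof:** Since $A$ has full rank near $\mathcal M_0$, we have $y_+-g_y(h)=O(h^{2d})$. On $[0,h]$, therefore, $c(\gamma(s))=O(h^{2d})$, and its derivative is $O(h^{2d-1})$. It follows that

$$\frac{d}{ds}p_\mu(\gamma(s))\le-\kappa_0+Ch+C\frac{h^{4d-1}}{\mu}\le-\frac{\kappa_0}2$$

if $\kappa_1$ is small. Each pass of Algorithm 1 is thus a descent arc between feasible points, and it lowers $f$ by at least $\kappa_0h/2$. □

Without the rank condition, one can take for $g_y$ the Taylor polynomial of a feasible descent curve. The same proof, with order $d+1$ in place of $2d$, gives $N_d(\mu)=O(\mu^{-1/(2d+1)})$.

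## 3. Lower bounds

The main observation of this section is that a long descent arc must use up a large decrease of $p_\mu$. Only the total decrease $\Delta$ is available, so most arcs must be short.

For a nonconstant arc $\gamma(t)=\sum_{j=0}^d a_jt^j$, define

$$r=\max_{j\ge1}\|a_j\|^{1/j},\qquad g(s)=\gamma(s/r),\qquad \varphi(s)=\mu\,p_\mu(g(s))=\tfrac12\|c(g(s))\|^2+\mu f(g(s)). \tag{3.8}$$

For arcs in $\Omega_\mu$, the normalized curves $g$ lie in a fixed compact set of nonconstant polynomials. Moreover, $r\le C$ and $\|\gamma(1)-\gamma(0)\|\le Cr$.

**Lemma 3.1.** *Suppose that no nonconstant polynomial curve $g$ of degree at most $d$, with $g(0)\in\mathcal M_0$, satisfies $c(g(s))=O(s^{K+1})$. Then every nonconstant descent arc of degree $d$ in $\Omega_\mu$ satisfies*

$$\mu\,[p_\mu(\gamma(0))-p_\mu(\gamma(1))]\ge\kappa r^{2K}. \tag{3.9}$$

**Proof:** Let $\varphi_j=[s^j]\varphi$. If $\mu=0$ and $g(0)\in\mathcal M_0$, the hypothesis shows that $\varphi_1,\dots,\varphi_{2K}$ are not all zero. By compactness, $\max_{1\le j\le2K}|\varphi_j|$ is bounded away from zero when $\mu$ is small and $g(0)\in\Omega_\mu$.

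By Taylor's theorem and the equivalence of norms on polynomials of degree $2K$,

$$\max_{0\le s\le\rho}|\varphi(s)-\varphi(0)|\ge\kappa'\max_{1\le j\le2K}|\varphi_j|\rho^j-C\rho^{2K+1}\ge\kappa''\rho^{2K}$$

for all $\rho$ up to a fixed $\rho_0\le1$. Take $\rho=\min\{r,\rho_0\}\ge r/C$. Since $\varphi$ is nonincreasing on $[0,r]$, the left side is at most $\varphi(0)-\varphi(r)$. □

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose that $c$ is polynomial of degree at most $\nu$ and that $\mathcal M$ is compact. Then*

$$N_d(\mu)\ge\kappa\,\mu^{-1/(2\nu d-1)}.$$

*If $\nu=2$ and the rank condition holds on $\mathcal S$, then*

$$N_d(\mu)=\Theta\big(\mu^{-1/(4d-1)}\big). \tag{3.10}$$

*In that case (3.10) persists when $c$ is changed by a smooth function that vanishes at $x^{(0)}$ and is, with its derivatives up to order $2d$, uniformly small enough.*

**Proof:** Put $K=\nu d$. If $c(g(s))=O(s^{K+1})$, then the polynomial $c(g(s))$ vanishes identically. Hence $g$ is bounded, and therefore constant. So Lemma 3.1 applies.

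Take a path of $N$ descent arcs, and stop it when $p_\mu=\ell$. Let $l_j$ be the distance between the ends of the $j$th arc. The final point has $f\le\ell$, so $\sum l_j\ge\kappa$. By (3.9), $\sum l_j^{2K}\le C\mu\Delta$. Hölder's inequality now gives

$$\kappa^{2K}\le N^{2K-1}\sum l_j^{2K}\le C\mu\Delta\,N^{2K-1}.$$

This is the lower bound, and Theorem 2.2 then gives (3.10).

A small perturbation preserves coercivity, with $\mu_0/2$ in place of $\mu_0$. The perturbed sets $\mathcal M_0$ and $\mathcal S$ lie in small neighborhoods of the original ones. The rest of Assumption 2.1, the rank condition, and the hypothesis of Lemma 3.1 for normalized curves are open conditions on compact sets. They involve derivatives of order at most $2d$, so they persist. □

Thus no search of fixed polynomial degree removes zigzagging on a compact algebraic feasible set. Next we show that Theorem 2.2 needs a restriction on the number of constraints.

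**Theorem 3.2.** *Let $K=\lfloor n(d+1)/m\rfloor$ and $\nu\ge K$. For almost every polynomial map $c$ of degree at most $\nu$, and for all $f,x^{(0)},\ell$ satisfying Assumption 2.1,*

$$N_d(\mu)\ge\kappa\,\mu^{-1/(2K)}.$$

*If $n<2m$ and $d>n/(2m-n)$, this exponent is at least $1/(4d-2)$.*

**Proof:** Let $\mathcal P$ be the space of these polynomial maps. For an arc with distinct ends, let $\xi$ be the first coordinate in which the ends differ most, and let $h>0$ be the size of that difference. Take $K+1$ equally spaced values from $\xi(\gamma(0))$ to $\xi(\gamma(1))$. Let $P_0,\dots,P_K$ be the first points of the arc at which $\xi$ takes these values. By interpolation in the variable $\xi$, the subspace

$$V(\gamma)=\{\tilde c\in\mathcal P:\tilde c(P_0)=\dots=\tilde c(P_K)=0\}$$

has codimension $m(K+1)$.

The map $\gamma\mapsto V(\gamma)$ into the Grassmannian is semialgebraic. Neither semialgebraic images nor closures increase dimension [2, Section 2.8]. The closure of the range is therefore a compact set of dimension at most $n(d+1)<m(K+1)$. The union $X$ of the subspaces in this set is closed and has dimension less than $\dim\mathcal P$.

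Let $c\notin X$, and let $\gamma$ lie in $\Omega_\mu$. Subtracting from $c$ its Lagrange interpolant in $\xi$ at the points $P_j$ gives a member of $V(\gamma)$. Hence, by (2.3),

$$0<\operatorname{dist}(c,X)\le Ch^{-K}\max_j\|c(P_j)\|\le Ch^{-K}\mu^{1/2}.$$

The ends of every descent arc are thus within $C\mu^{1/(2K)}$ of each other, which proves the bound. Finally, $d(2m-n)>n$ implies $K\le2d-1$. □

## 4. The Coleman–Liu–Yuan method

We recall the inner iteration of [7] for fixed $\mu$. Its parameters satisfy $0<\sigma<1-1/\sqrt2$ and $\sigma<\omega<1$. Let $Z$ be an orthonormal basis for the null space of $A^T$, and put $\lambda=-(A^TA)^{-1}A^T\nabla f$.

(a) If $\|c\|>\mu\max\{\|\lambda\|/\sigma,1\}$, move along $-A(A^TA)^{-1}c$. The step is found by Armijo backtracking from the unit step, with constant $\sigma$.

(b) At the resulting point put $z=-ZB^{-1}Z^T\nabla f$, with $B$ positive definite, and $\phi(\alpha)=p_\mu(u(\alpha z))$. Move to $u(\alpha z)$, where $\alpha>0$ satisfies

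$$\phi(\alpha)\le\phi(0)+\sigma\alpha\phi'(0),\qquad \phi'(\alpha)\ge\omega\phi'(0). \tag{4.11}$$

Let $N_{\rm CLY}(\mu)$ be the number of these iterations taken from $x^{(0)}$ until $p_\mu\le\ell$. In this section we do not assume that $\phi$ is monotone.

**Lemma 4.1.** *From any point of $\Omega_\mu$, step (a) has length $O(\mu^{1/2})$ and ends at a point with $\|c\|\le C\mu$.*

**Proof:** This is clear if no move is made. Otherwise $\lambda^Tc\le\sigma\|c\|^2/\mu$. The unit step has length $O(\|c\|)$ and leaves a residual $O(\|c\|^2)$. By (2.3), it suffices to show that this step is accepted.

The unit step changes $p_\mu$ by $\lambda^Tc-\|c\|^2/(2\mu)+O(\|c\|^2)$, and the directional derivative is $\lambda^Tc-\|c\|^2/\mu$. The Armijo test therefore reads

$$(1-\sigma)\lambda^Tc+O(\|c\|^2)\le(\tfrac12-\sigma)\|c\|^2/\mu .$$

It holds for small $\mu$, because $\sigma(1-\sigma)<\frac12-\sigma$. □

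**Theorem 4.1.** *Let Assumption 2.1 hold.*

1. *If the condition numbers of the matrices $B$ are bounded independently of $\mu$ and of the iteration, then $N_{\rm CLY}(\mu)\le C\mu^{-1/5}$.*
2. *Let $c(x)=\frac12(x^TDx-1)$, where $D$ is symmetric and $I\preceq D\preceq2I$. Suppose that $\|Dx\|<\|Dx^{(0)}\|$ at every feasible point with $f\le\ell$. Then $N_{\rm CLY}(\mu)\ge\kappa\mu^{-1/5}$ for all choices of the matrices $B$ and of the steps in (4.11).*

**Proof:** For part 1, suppose that $p_\mu>\ell$ after step (a). By Lemma 4.1 the point is close to $\mathcal S$, so $\|Z^T\nabla f\|\ge\kappa$. Normalize $z$ to unit length. The bound on the condition number gives $\phi'(0)\le-\kappa$.

For $\alpha\le1$ we have $c(u(\alpha z))=O(\mu+\alpha^3)$, with derivative $O(\alpha^2)$. Hence

$$\phi'(\alpha)-\phi'(0)\le C(\alpha+\alpha^5/\mu).$$

The second condition in (4.11) forces $\alpha\ge\kappa\mu^{1/5}$. The first then gives a decrease of at least $\kappa\mu^{1/5}$, which proves part 1.

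For part 2 we follow the function $\Psi(x)=\frac12x^T(D^2-D)x$, which equals $\frac12(\|Dx\|^2-1)$ on $\mathcal M$. The sets $\{p_\mu\le\ell\}$ decrease to $\mathcal M\cap\{f\le\ell\}$. By hypothesis, the run must therefore lower $\Psi$ by a fixed positive amount. Step (a) changes $\Psi$ by $O(\mu^{1/2})$. We show that step (b) lowers it by at most $C\mu^{1/5}$.

Absorb $\alpha$ into $z$, and put

$$a=Dx,\qquad b=\frac{a}{\|a\|^2},\qquad s=\tfrac12z^TDz,\qquad \eta=-z^TDb+\tfrac12s\,b^TDb .$$

Since $a^Tz=0$, direct calculation gives

$$u(z)=x+z-sb,\qquad c(u(z))-c(x)=s\eta .$$

The function $\Psi$ is convex, and $\|a\|^2b^TDb\le2$. Thus

$$\Psi(u(z))-\Psi(x)\ge a^T(D-I)(z-sb)=-\|a\|^2\eta+s\big(1-\tfrac12\|a\|^2b^TDb\big)\ge-\|a\|^2\eta .$$

Suppose that $\delta=\Psi(x)-\Psi(u(z))$ is positive. Then $c(u(z))-c(x)\ge\kappa\|z\|^2\delta$.

Both points lie in $\Omega_\mu$, and $z\perp b$, so $z$ is bounded. Hence $\|u(z)-x\|\le C\|z\|$ and $\delta\le C\|z\|$. If $\|z\|\le\mu$ there is nothing more to prove. Otherwise $p_\mu(u(z))\le p_\mu(x)$ and Lemma 4.1 give

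$$c(u(z))^2\le c(x)^2+C\mu\|z\|\le C'\mu\|z\| .$$

Consequently $\|z\|^3\delta^2\le C\mu$, and so $\delta^5\le C\mu$. □

### 4.1. Remarks

The last hypothesis of part 2 is automatic for $f(x)=\|Dx\|^2$. For this problem with $n\ge3$, Theorem 3.1 gives $N_1=\Theta(\mu^{-1/3})$ and $N_2=\Theta(\mu^{-1/7})$. The path (1.2) is itself a parabola here. It improves on every monotone straight search when the matrices $B$ are well conditioned, but it falls short of the best parabolas by an unbounded factor.

## 5. Exact asymptotics

In this section $x=(x_1,\dots,x_m)$, with $x_i\in\mathbb R^{n_i}$ and $n_i\ge2$, and $c_i(x)=\|x_i\|^2-1$. Put

$$K=2d,\qquad q=\frac{2K}{2K-1},\qquad \|v\|_*=\Big(\sum_i\|v_i\|^{2K}\Big)^{1/(2K)},\qquad \beta=\frac{\sin^{2K}(\pi/K)}{2\binom{2K-1}{K}^{2}} .$$

Call an absolutely continuous curve $y:[0,\Delta]\to\mathcal M$ *admissible* if $y(0)=x^{(0)}$ and $f(y(\tau))\le f(x^{(0)})-\tau$ for all $\tau$. Define

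$$J=\inf\Big\{\int_0^\Delta\|\dot y(\tau)\|_*^{\,q}\,d\tau:\ y\text{ admissible}\Big\}.$$

We call the integral the *cost* of $y$. A reparametrized steepest descent curve is admissible, so $J$ is finite.

**Theorem 5.1.** *Let Assumption 2.1 hold for these constraints, with $m\ge3$ and $d\ge2$. Then*

$$\lim_{\mu\to0}\ \mu\,N_d(\mu)^{4d-1}=\beta\,J^{4d-1}.$$

Let $L$ be the least $\|\cdot\|_*$-length of a feasible curve from $x^{(0)}$ to $\{f\le\ell\}$. Hölder's inequality gives $J^{4d-1}\ge L^{4d}/\Delta$. Equality holds if $f$ is convex along a shortest such curve traversed at constant speed, since that curve is then admissible. In this case, for example,

$$N_2(\mu)\sim\Big(\frac{L^8}{39200\,\mu\,\Delta}\Big)^{1/7}.$$

### 5.1. Two extremal polynomials

The next two lemmas are classical, and are due to Chebyshev and Bernstein respectively. We include the short proofs. Let $R$ be the monic orthogonal polynomial of degree $K-1$ for the weight $1-t$ on $[0,1]$, and put

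$$T(t)=-2K\int_0^t(1-s)R(s)^2\,ds .$$

Then $T$ is monic of degree $2K$ and nonincreasing on $[0,1]$. The formula for the norm of a Jacobi polynomial gives

$$-T(1)=2K\,\frac{((K-1)!\,K!)^2}{(2K-1)!\,(2K)!}=\binom{2K-1}{K}^{-2}.$$

**Lemma 5.1.** *If $\psi(t)=at^{2K}+\cdots$ is a polynomial that is nonincreasing on $[0,1]$, with $a\ge0$, then $\psi(0)-\psi(1)\ge-aT(1)$.*

**Proof:** The $K$ distinct zeros of $T'$ are the nodes of the Gauss–Radau rule. This rule has positive weights and is exact in degree $2K-2$. The polynomial $aT'-\psi'$ has at most that degree and is nonnegative at the nodes. Hence its integral is nonnegative. □

Let $\zeta_j=e^{\mathrm i(2j-1)\pi/K}$ and $W(s)=\prod_{j=1}^d(1-s/\zeta_j)$. Then

$$|W(s)|^2=1+s^K\quad(s\in\mathbb R),\qquad W'(0)=\frac{\mathrm i}{\sin(\pi/K)} . \tag{5.12}$$

**Lemma 5.2.** *If a real polynomial curve satisfies $\|g(s)\|^2=1+Es^K$, then $E\ge(\|g'(0)\|\sin(\pi/K))^K$.*

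**Proof:** Clearly $E\ge0$, and $g$ is constant if $E=0$. By scaling we may take $E=1$. For a unit vector $a$, the function $a^Tg/W$ is holomorphic in the closed lower half-plane, including infinity. By the maximum principle its modulus there is at most one.

If $|\eta|>1$, the polynomial $a^Tg-\eta W$ therefore has degree $d$, and all its zeros lie in the open upper half-plane. By the Gauss–Lucas theorem its derivative does not vanish at $0$. Hence $|a^Tg'(0)|\le|W'(0)|$. □

### 5.2. The lower bound

**Lemma 5.3.** *Let $0<\varepsilon<1$. For small $\mu$, every descent arc of degree $d$ in $\Omega_\mu$ satisfies*

$$\mu\,[p_\mu(\gamma(0))-p_\mu(\gamma(1))]\ge(1-\varepsilon)\,\beta\,\|\gamma(1)-\gamma(0)\|_*^{2K}. \tag{5.13}$$

**Proof:** Suppose that a sequence of arcs, with $\mu\to0$, violates (5.13). Use the notation (3.8). By (3.9), $r\to0$. Along a subsequence $g\to\bar g$, with $\bar g(0)\in\mathcal M_0$, and $(\gamma(1)-\gamma(0))/r\to\bar g'(0)$.

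Consider on $[0,1]$ the nonincreasing functions

$$\psi(t)=r^{-2K}[\varphi(rt)-\varphi(0)]=\sum_{j=1}^{2K}\varphi_jr^{j-2K}t^j+O(r).$$

They are uniformly bounded, because (5.13) fails. Hence the coefficients $\varphi_jr^{j-2K}$ are bounded. A subsequence converges to a nonincreasing polynomial $\bar\psi$, and

$$0<\kappa\le-\bar\psi(1)\le(1-\varepsilon)\beta\|\bar g'(0)\|_*^{2K}. \tag{5.14}$$

Moreover, $\varphi_j\to0$ for $j<2K$, so $c(\bar g(s))=O(s^K)$. This polynomial has degree at most $K$, so it equals $Es^K$ for some $E\in\mathbb R^m$. The coefficient of $t^{2K}$ in $\bar\psi$ is $\frac12\|E\|^2$. Lemma 5.1, with Lemma 5.2 applied to each block, gives $-\bar\psi(1)\ge\beta\|\bar g'(0)\|_*^{2K}$. This contradicts (5.14). □

Now take a path of $N=N_d(\mu)$ nonconstant arcs with vertices $x^{(j)}$, stopped when $p_\mu=\ell$. Put $\tau_j=f(x^{(0)})-p_\mu(x^{(j)})$. Let $y_\mu$ be the piecewise linear curve on $[0,\Delta]$ with $y_\mu(\tau_j)=x^{(j)}$. Applying (5.13) to each piece gives

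$$\int_0^\Delta\|\dot y_\mu\|_*^q\,d\tau\le N\Big(\frac{\mu}{(1-\varepsilon)\beta}\Big)^{1/(2K-1)} .$$

Along any sequence on which $\mu N^{2K-1}$ is bounded, a subsequence of $y_\mu$ converges uniformly, and weakly in $W^{1,q}$, to a curve $y$. The pieces have length $O(\mu^{1/(2K)})$, and their vertices satisfy (2.3) and $f(x^{(j)})\le f(x^{(0)})-\tau_j$. Hence $y$ is admissible. The cost is weakly lower semicontinuous and $\varepsilon$ is arbitrary, so

$$\liminf_{\mu\to0}\mu N_d(\mu)^{2K-1}\ge\beta J^{2K-1}. \tag{5.15}$$

### 5.3. The upper bound

Put $h=\mu^{1/(2K-1)}$, so that $h^{2K}=\mu h$ and $\mu^{1/2}=h^{K-1/2}$. Below, $o(1)$ refers to $\mu\to0$ with all other parameters fixed, and is uniform over the arcs.

Call a geodesic $y$ of $\mathcal M$ *regular* if no block of its velocity vanishes. Each block then moves in a plane. We identify this plane with $\mathbb C$ so that $y_i(\tau)=e^{\mathrm i\theta_i\tau}y_i(0)$ with $\theta_i>0$. Given $\alpha>0$, define $E\in\mathbb R^m$ by

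$$E_i=(\alpha\theta_i\sin(\pi/K))^K . \tag{5.16}$$

The next lemma lets us prescribe the constraint values along an arc.

**Lemma 5.4.** *Let the blocks of $x$ lie in these planes. Let $e(t)$ be an $\mathbb R^m$-valued polynomial of degree $K$ with leading coefficient $h^KE$, such that $e(0)=c(x)$ and $\|e\|\le C\mu^{1/2}$ on $[0,1]$. Then there is an arc $\gamma$ of degree $d$ from $x$, with blocks in the same planes, such that*

$$c(\gamma(t))=e(t),\qquad \gamma_i'(t)=\alpha h\,(\mathrm i\theta_ix_i+o(1))\qquad(0\le t\le1).$$

**Proof:** In the variable $s=E_i^{1/K}ht$, the coefficient of $s^j$ in $e_i$ is $O(h^{K-1/2-j})$ for $j<K$. Thus $1+e_i$ tends to $1+s^K$, and its zeros $\tilde\zeta_j$ in the upper half-plane tend to the $\zeta_j$. Put $\gamma_i=x_i\prod_j(1-s/\tilde\zeta_j)$. Then $|\gamma_i|^2=1+e_i$, and (5.12) gives the derivative. □

Each such arc advances the argument of block $i$ by $\alpha h(\theta_i+o(1))$. A chain of $O(1/h)$ arcs therefore follows the geodesic to within $o(1)$, with $\tau$ advancing by $\alpha h$ per arc. If the chain starts only within $o(1)$ of the geodesic, we first turn the planes by $o(1)$ so that they contain the starting blocks.

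We also fix a polynomial

$$P(t)=t^K+a_1t^{K-1}+a_2t^{K-2}+a_3t$$

such that $P(1)=0$ and $T-P^2$ has degree $2K-2$ with a positive leading coefficient. This is possible because $K\ge4$. Choose $a_1$ to cancel the term $t^{2K-1}$, then $a_2$ sufficiently negative, and finally $a_3$.

**Proof of Theorem 5.1:** By (5.15), it remains to construct a path. The path first stores part of the decrease of $f$ in the penalty term. This store then allows each arc to take the extremal profile $T$.

*Step 1: the reference curve.* Write $f_0=f(x^{(0)})$, and let $G$ be the projected gradient of $f$ on $\mathcal M$. Fix $\kappa>0$ such that $\|G\|^2\ge7\kappa$ at feasible points with $\ell-\kappa\le f\le f_0$. Let $\varepsilon>0$ be small.

Take an admissible curve of cost at most $J+\varepsilon$, and move it by the flow of $-G$ for time $\varepsilon$. Its cost grows by $O(\varepsilon)$, and it now satisfies $f\le f_0-\tau-7\kappa\varepsilon$. Interpolate it by shortest geodesics on a fine partition. By the inequalities of Minkowski and Jensen, this does not increase the cost. A slight perturbation of the nodes gives a curve $y$ made of finitely many regular geodesics, with

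$$\int_0^\Delta\|\dot y\|_*^q\,d\tau\le J+C\varepsilon,\qquad f(y(\tau))\le f_0-\tau-6\kappa\varepsilon . \tag{5.17}$$

We may also arrange that $x^{(0)}$ is joined to $y(0)$ by a regular geodesic with a parameter interval of length $\varepsilon$ and velocity $-G(x^{(0)})+O(\varepsilon)$. Along this initial geodesic, the rate of decrease of $f$ is within $\kappa$ of $G_0=\|G(x^{(0)})\|^2$.

*Step 2: the initial geodesic.* Take $E$ from (5.16) and a unit vector $\hat e\perp E$. Define an increasing sequence by

$$\delta_0=0,\qquad \delta_{j+1}(\delta_{j+1}-\delta_j)=(G_0-2\kappa)\,\alpha h\mu .$$

For the $j$th arc apply Lemma 5.4 with

$$e(t)=h^KP(t)E+[\delta_j+t(\delta_{j+1}-\delta_j)]\,\hat e .$$

Along this arc,

$$\frac d{dt}p_\mu\le\alpha h\,\big(-\kappa+C\alpha^{2K-1}+o(1)\big),$$

which is negative for a small $\alpha$ independent of $\varepsilon$. The initial geodesic thus takes at most $C\varepsilon/h$ descent arcs.

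The recursion gives $\delta_j^2\le2j(G_0-2\kappa)\alpha h\mu$, with ratio tending to one as $j\to\infty$. At the end the penalty term is therefore $(G_0-2\kappa)\varepsilon+o(1)$, and

$$f_0-3\kappa\varepsilon-o(1)\le p_\mu\le f_0-\kappa\varepsilon+o(1).$$

From now on we maintain, at the vertex with parameter $\tau$,

$$f_0-\tau-4\kappa\varepsilon-o(1)\le p_\mu\le f_0-\tau-\kappa\varepsilon+o(1). \tag{5.18}$$

By (5.17), this implies $\|c\|^2\ge2\kappa\varepsilon\mu$.

*Step 3: a geodesic piece of $y$.* Choose $\alpha$ by

$$\beta\,\alpha^{2K-1}\|\dot y\|_*^{2K}=1-\varepsilon , \tag{5.19}$$

and take $E$ from (5.16). Then $\frac12\|E\|^2T(1)=-(1-\varepsilon)\alpha$. Suppose that the current vertex $x=y(\tau)+o(1)$ satisfies $c(x)\perp E$. Put $b=-\alpha[\nabla f(y(\tau))^T\dot y(\tau)+\varepsilon]$ and

$$\Pi(t)=\|c(x)\|^2+h^{2K}\big[\|E\|^2(T(t)-P(t)^2)+2bt\big].$$

The bracket is bounded below on $\mathbb R$, uniformly in $\tau$, and $h^{2K}=o(\mu)$. So $\Pi$ is positive on $\mathbb R$, and is a sum of two squares of polynomials of degree at most $K-1$.

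Since $m\ge3$, there is a plane orthogonal to $E$ that contains $c(x)$. Hence $\Pi=\|Q\|^2$ for a polynomial $Q$ of degree $K-1$ with values in that plane. After a rotation of the plane, $Q(0)=c(x)$. Apply Lemma 5.4 with $e=h^KPE+Q$. Then

$$\|e(t)\|^2=\|c(x)\|^2+h^{2K}\big[\|E\|^2T(t)+2bt\big],$$

and consequently

$$\frac d{dt}p_\mu(\gamma(t))=h\big[\tfrac12\|E\|^2T'(t)-\varepsilon\alpha+o(1)\big]<0 .$$

This descent arc lowers $p_\mu$ by $\alpha h(1+o(1))$ and advances $\tau$ by $\alpha h$. Over $O(1/h)$ arcs, $p_\mu+\tau$ therefore changes by only $o(1)$. Since $P(1)=0$, the new vertex again satisfies $c\perp E$.

*Step 4: the corners.* At the start of each piece we must make $c$ orthogonal to the new vector $E$. We do this by radial moves $x_i=(1+\frac12\mu^{1/2}\xi_i)\hat x_i$, where the unit vectors $\hat x_i$ are fixed. Segments in $\xi$ are segments in $x$. On bounded sets of $\xi$,

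$$c=\mu^{1/2}(\xi+o(1)),\qquad p_\mu=f(\hat x)+\tfrac12\|\xi\|^2+o(1),$$

in the $C^1$ sense. The current $\xi$ lies in a fixed annulus.

Rotate $\xi$ into $E^\perp$ in $M$ equal angular steps, multiplying its length by $\rho^{1/M}$ at each step, where $\rho<1$. For large $M$ we have $\rho^{1/M}<\cos(\pi/M)$. The derivative of $\|\xi\|^2$ along every side of the resulting polygon is then negative and bounded away from zero. For small $\mu$ the sides are thus descent segments. They remain so when the last vertex is moved by $o(1)$ to make $c\perp E$ exact.

Taking $\rho$ close to one makes the total decrease at all corners less than $\kappa\varepsilon$, so (5.18) is maintained. The number of these segments does not depend on $\mu$.

*Step 5: the count.* At $\tau=\Delta$, (5.18) gives $p_\mu\le\ell$. By (5.19) and (5.17), the total number $N$ of arcs satisfies

$$hN\le C\varepsilon+\Big(\frac{\beta}{1-\varepsilon}\Big)^{1/(2K-1)}(J+C\varepsilon)+o(1),$$

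with $C$ independent of $\varepsilon$. Let $\mu\to0$ and then $\varepsilon\to0$. □

## 6. Discussion and concluding remarks

On a compact algebraic feasible set, a monotone search of fixed polynomial degree can reduce zigzagging but cannot remove it. Under the rank condition, a polynomial path has enough tangential freedom to follow the constraints to order $2d$. For quadratic constraints with a compact feasible set, the resulting count $\mu^{-1/(4d-1)}$ is the best possible.

The form of these exponents comes from monotonicity. An arc of length $h$ with residual $h^K$ stays in the valley when $h^{2K}\lesssim\mu$, whereas descent calls for $h^{2K-1}\lesssim\mu$. This distinction may account for the experiments of Brooks [4]. In terms of his anisotropy factor, which corresponds to $\mu^{-1/2}$, he measures the exponents $0.660$, $0.392$, $0.265$, $0.203$ for Taylor corrections of orders one to four. His valley-width model predicts $1/2$, $1/3$, $1/4$, $1/5$. The Taylor bound of Section 2.3 corresponds to $2/3$, $2/5$, $2/7$, $2/9$. We have not analyzed his method itself.

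Our results count searches, not function evaluations. Algorithm 1 uses derivatives of $c$ up to order $2d-1$ and a projection, and its constants may be large. The lower bounds of Sections 3 and 5 concern polynomial paths, so they do not apply to a search that follows the feasible set exactly.

Several cases remain open. We have not determined the generic exponent for $n\le2m$, where Theorem 3.2 and the Taylor bound in general leave a gap. The lower bound (5.15) holds for all $m$ and $d$, but our matching construction needs $m\ge3$ and $d\ge2$. Finally, the upper bound in Theorem 4.1 assumes well-conditioned matrices. This is automatic when $n-m=1$, and we have not proved it for the BFGS update in general.

## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh, "Interior point methods are not worse than simplex," arXiv:2206.08810, 2022.
2. J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer: Berlin, 1998.
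3. C. de Boor, K. Höllig, and M. Sabin, "High accuracy geometric Hermite interpolation," Computer Aided Geometric Design, vol. 4, pp. 269–278, 1987.
4. S. Brooks, "Higher-order corrections to optimisers based on Newton's method," arXiv:2307.03820, 2023.
5. T. Brysiewicz, "Necklaces count polynomial parametric osculants," arXiv:1807.03408, 2018.
6. P.L. Chebyshev, "Sur les fonctions qui diffèrent le moins possible de zéro," Journal de Mathématiques Pures et Appliquées, vol. 19, pp. 319–346, 1874.
7. T.F. Coleman, J. Liu, and W. Yuan, "A quasi-Newton quadratic penalty method for minimization subject to nonlinear equality constraints," Computational Optimization and Applications, vol. 15, pp. 103–123, 2000.
8. F. Goyens and G.N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints," arXiv:2601.02134, 2026.
9. K. Höllig and J. Koch, "Geometric Hermite interpolation with maximal order and smoothness," Computer Aided Geometric Design, vol. 13, pp. 681–695, 1996.
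10. G. Jaklič, J. Kozak, M. Krajnc, and E. Žagar, "On geometric interpolation by planar parametric polynomial curves," Mathematics of Computation, vol. 76, pp. 1981–1993, 2007.
11. G. Jaklič, J. Kozak, M. Krajnc, and E. Žagar, "On geometric interpolation of circle-like curves," Computer Aided Geometric Design, vol. 24, pp. 241–251, 2007.
12. T. Lyche and K. Mørken, "A metric for parametric approximation," in Curves and Surfaces in Geometric Design, A K Peters: Wellesley, MA, 1994, pp. 311–318.
13. D.Q. Mayne and E. Polak, "A superlinearly convergent algorithm for constrained optimization problems," Mathematical Programming Study, vol. 16, pp. 45–61, 1982.
14. A. Rababah, "High order approximation method for curves," Computer Aided Geometric Design, vol. 12, pp. 89–102, 1995.
15. Q.I. Rahman and G. Schmeisser, Analytic Theory of Polynomials, Oxford University Press: Oxford, 2002.
16. M.K. Transtrum and J.P. Sethna, "Geodesic acceleration and the small-curvature approximation for nonlinear least squares," arXiv:1207.4999, 2012.
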